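# Optimal Regret at Every Horizon in Coordinated Secondary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$ secondary users who jointly learn to exploit $N$ primary channels through imperfect sensors of equal quality. This is a Bernoulli bandit with $K$ plays, for which Jouini, Di Felice, Bononi and Moy proved a logarithmic bound on each user's regret. The optimal asymptotic constant and the optimal worst-case order are known, but neither determines the regret of a given network at a given time. We make three contributions. First, we give an explicit function of the horizon and of the gaps of all channels, and a parameter-free policy whose regret is at most a universal constant times this function. The same policy attains the optimal asymptotic constant. Second, we prove a matching lower bound, for every $N$, $K$, horizon and gap profile, over the networks whose gaps are at least as large. Third, we show that the bound is tight on individual networks after an explicit burn-in time, when the means lie in $[1/4,3/4]$. It contains a search cost, governed by the spacing of the *optimal* channels, that even knowledge of the list of means cannot remove.

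## I. Introduction

In Opportunistic Spectrum Access (OSA), secondary users (SUs) transmit on licensed channels while the primary users are silent. The availability of the channels is unknown, sensors make mistakes, and two SUs on one channel interfere. A secondary network therefore needs *learning*, *collaboration* and *coordination*.

Jouini, Di Felice, Bononi and Moy [1] combined the three in symmetric networks, where all SUs see the same mean rewards $\lambda_1\ge\dots\ge\lambda_N$. Let $\bar\lambda^*$ be the average of the $K$ largest means, and let $\Delta_n=\lambda_K-\lambda_n$ for $n>K$. Their main theorem concerns $UCB_1$ with parameter $\alpha>1$ and Round Robin coordination. It bounds the regret of user $k$ by

$$R_t^{(k)}\le\sum_{n>K}\frac{4\alpha(\bar\lambda^*-\lambda_n)}{K\Delta_n^2}\ln(t+K-1)+o(\ln t).\tag{1}$$

The remainder depends on the network. When channels are numerous or close in quality, even a bound with the best leading constant says little until $t$ is very large. We ask for the right bound at every $t$.

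Our answer has three parts. First, we define a complexity $\Phi_t$ and a policy with $R_t^{(k)}\le C\Phi_t/K$, where $C$ is universal. With $G=\sum_{n>K}1/\Delta_n$, this implies

$$R_t^{(k)}\le\frac CK\sum_{n>K}\Bigg[\frac1{\Delta_n}\ln_+\frac{t\Delta_n}{G}+\sum_{j=1}^K\frac1{j(\lambda_{K+1-j}-\lambda_n)}\Bigg]\tag{2}$$

for all $t$, with no remainder. The policy also has the optimal coefficient of $\ln t$, which is at least $8\alpha$ times smaller than the one in (1). Second, we show that $\Phi_t$ is the minimax regret, up to universal constants, over the networks whose gaps dominate any given profile. Third, we show that (2) is tight on individual networks.

Section II reviews earlier work and Section III sets out the model. Sections IV and V describe the policy. Section VI states the results, Section VII treats less frequent information sharing, and Section VIII concludes. The lemmas are proved in the Appendix.

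## II. Related work

Anantharam, Varaiya and Walrand [2] showed that the best coefficient of $\ln t$ in the total regret of a uniformly good policy is $\sum_{n>K}\Delta_n/\mathrm{kl}(\lambda_n,\lambda_K)$. It is attained by Thompson sampling [3], by KL-UCB [4] and by a decentralized policy [5]. Attaining this coefficient is thus not new by itself.

Finite-time bounds for multiple plays typically have the form $O(G\ln t)$ plus a remainder. The remainder is $O(KN)$ in [6], and $O(K^3N/(\lambda_K-\lambda_{K+1}))$ in the recent work [7].

For a single play, Lattimore [8], [9] obtained nearly matching finite-time upper and lower bounds with Gaussian rewards. Our results are in the same spirit. The new difficulty for $K>1$ is that the optimal channels have gaps of their own, which interact with the other gaps and with the horizon. A related interaction is known for the number of samples needed to *identify* the best $K$ arms [10], [11]. Step 2 of our Lemma 7 adapts the "simulator" idea of [10].

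The closest work is that of Zimmert, Luo and Wei [12]. Their policy has total regret $O(G\ln t+G\ln^2N)$. It also has the optimal worst-case order, namely $\sqrt{KNt}$ for $K\le N/2$ and $(N-K)\sqrt{t\ln(N/(N-K))}$ otherwise. These bounds do not use the spacing of the optimal channels, and Section VI gives networks on which both exceed ours by a factor of order $\sqrt K$. We borrow their hybrid regularization and the self-bounding argument of [12], [13]. We replace their entropy term by a root-logarithmic one, a shape used for full-information problems in [14]. To our knowledge, bounds that match for all $K$, all gap profiles and all horizons were not previously available.

## III. Network model

### A. Primary Network

Time is divided into slots $t=1,2,\dots$. Channel $n\in\{1,\dots,N\}$ is free with probability $\mu_n$, independently across channels and slots.

### B. Secondary Users model

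There are $K$ SUs, with $1\le K<N$, and we put $M=N-K$. In slot $t$ a coordinator selects a set $\mathcal A_t$ of $K$ channels and gives one to each SU. The other channels are *skipped*.

An SU transmits when it senses its channel free. On channel $n$, all SUs have false alarm probability $\epsilon_n$ and miss probability $\delta_n$, and errors are independent. The reward is $1$ if the channel is free and sensed free, and $0$ otherwise. It is therefore Bernoulli with mean
$$\lambda_n=(1-\epsilon_n)\mu_n .$$
All these parameters are unknown. Until Section VII, rewards are shared after every slot.

In the proofs we use the usual equivalent model in which each channel has an i.i.d. list of rewards, read one per selection. We write $\mathrm{kl}$ for the Bernoulli Kullback–Leibler divergence and $\ln_+=\max(\ln,0)$. The letters $c,C$ denote positive universal constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

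## IV. Learning Mechanism

The policy combines two learners. Each keeps its own data and advances only in the slots given to it.

### A. Regularized Learner

Let $\mathcal X=\{x\in[0,1]^N:\sum_nx_n=K\}$, and define
$$\psi(y)=y\sqrt{\ln(e/y)},\qquad h(y)=\sqrt y+\psi(1-y)-1,\qquad H(x)=\sum_nh(x_n),$$
with $\psi(0)=0$. At its $s$-th step the learner computes
$$x_s=\arg\max_{x\in\mathcal X}\Big\{\sum_{i<s}\langle x,\hat r_i\rangle+4\sqrt s\,H(x)\Big\}.$$

It then draws a set of $K$ channels that contains each $n$ with probability $x_{s,n}$. Systematic sampling does this: lay intervals of lengths $x_{s,n}$ end to end, and take those containing $U,U+1,\dots,U+K-1$, with $U$ uniform on $[0,1)$.

Let $\mathbf 1_n$ indicate that $n$ was selected, and let $r_n$ be its reward. The learner records the unbiased estimates
$$\hat r_{s,n}=\begin{cases}r_n\mathbf 1_n/x_{s,n}&\text{if }x_{s,n}>1/2,\\ 1-(1-r_n)\mathbf 1_n/x_{s,n}&\text{if }x_{s,n}\le1/2.\end{cases}$$

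### B. Index Learner

This learner is a variant of KL-UCB [15]. Suppose that before slot $t$ it has collected $T_n$ rewards from channel $n$, with average $\overline W_n$. Put $f(t)=\ln(N^2t)+2\ln\ln(et)$ and
$$[\lambda_n^-,\lambda_n^+]=\{q\in[0,1]:T_n\,\mathrm{kl}(\overline W_n,q)\le f(t)+2\ln(T_n+1)\},\qquad B_n=\lambda_n^++T_n^{-1/2}.$$
If $T_n=0$, the interval is $[0,1]$ and $B_n=\infty$.

The learner proposes a set $S$ of $K$ channels with the largest indexes $B_n$. The proposal is *certified* if $\min_{i\in S}\lambda_i^->\max_{n\notin S}\lambda_n^+$.

### C. Joint Algorithm

> **Channel Selection Policy 1.** Start with $V=0$. In slot $t$, apply the first rule that fits.
>
> - Rule 1: If the proposal is certified, the index learner plays it.
> - Rule 2: If $V+1\le t^{1/4}/N$, the index learner plays its proposal and $V$ increases by one. Such a slot is called a *probe*.
> - Rule 3: Otherwise, the regularized learner takes one step.

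## V. Resource Allocation among the Users

The selected set may change in every slot, so we add a random phase to the Round Robin rule of [1].

**Coordination 1.** Draw $\xi$ uniformly from $\{0,\dots,K-1\}$, once. In slot $t$, list $\mathcal A_t$ by channel label and give user $k$ the entry in position $1+((k+t+\xi)\bmod K)$.

No two SUs collide. Since the SUs are symmetric, $\mathcal A_t$ is independent of $\xi$. Each user's channel is therefore uniform on $\mathcal A_t$.

## VI. Theoretical analysis

### A. Definitions of the Regret and the Complexity

For the analysis, number the channels so that $\lambda_1\ge\dots\ge\lambda_N$. Call the channels of $\mathcal D^*=\{1,\dots,K\}$ optimal and the others suboptimal, and let $x^*$ be the indicator of $\mathcal D^*$. For $x\in\mathcal X$ and any $\theta\in[\lambda_{K+1},\lambda_K]$, the loss of $x$ is

$$\ell(x)=\langle\lambda,x^*-x\rangle=\sum_n|\lambda_n-\theta|\,|x_n-x_n^*|.\tag{3}$$

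The network regret is $R_t(\lambda)=\mathbb E\sum_{s\le t}\ell(\mathbf 1_{\mathcal A_s})$. The regret $R_t^{(k)}$ of user $k$ is $t\bar\lambda^*$ minus its expected total reward. These regrets sum to $R_t$, and Coordination 1 gives $R_t^{(k)}=R_t/K$.

The gaps are
$$\Delta_n=\begin{cases}\lambda_n-\lambda_{K+1}&n\le K,\\ \lambda_K-\lambda_n&n>K,\end{cases}\qquad g_n=\min(\Delta_n,\tfrac14),\qquad \Delta=\lambda_K-\lambda_{K+1}.$$
For $u>0$, count the channels that are close to the boundary on each side:
$$a(u)=\#\{n\le K:g_n\le u\},\qquad b(u)=\#\{n>K:g_n\le u\},\qquad m(u)=\min(a(u),b(u)).$$

**Definition 1 (Complexity).** With $\mathcal U=\{\frac14,\frac18,\frac1{16},\dots\}$, let
$$J(v)=\sum_{u\in\mathcal U:\ u\,m(u)>v}\frac{b(u)}u\ln\frac{e\,u\,a(u)}v,\qquad \Phi_t(\lambda)=\inf_{v>0}\{vt+J(v)\}.$$

Informally, $J(v)$ is the cost of learning enough to lose only $v$ per slot.

**Definition 2 (Easier networks).** $\mathcal E(\lambda)$ is the set of mean vectors $\nu\in[0,1]^N$ that satisfy $g_n(\nu)\ge g_n(\lambda)$ for all $n$, after sorting.

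The counts $a$ and $b$ can only decrease on this class. Hence $\Phi_t(\nu)\le\Phi_t(\lambda)$ for $\nu\in\mathcal E(\lambda)$.

### B. Theoretical Results: Upper Bound

> **Theorem 1 (Upper Bound of the Regret).** Under Policy 1 and Coordination 1, for every symmetric network, every user $k$ and every $t\ge1$,
> $$R_t^{(k)}\le\frac CK\,\Phi_t(\lambda).$$
> If $\Delta>0$, then also
> $$\limsup_{t\to\infty}\frac{R_t^{(k)}}{\ln t}\le\frac1K\sum_{n>K}\frac{\Delta_n}{\mathrm{kl}(\lambda_n,\lambda_K)}.$$

*Proof.* Give each learner its own reward lists. The sets played by the regularized learner then form an initial segment of its stand-alone run. Losses are nonnegative, so its share of $R_t$ is at most its regret over $t$ stand-alone steps. Lemmas 1 and 2 bound this by $C\Phi_t$. Lemma 3 gives the same bound for the index learner, and Lemma 4 gives the limit. ∎

By Pinsker's inequality, $\Delta_n/\mathrm{kl}(\lambda_n,\lambda_K)\le1/(2\Delta_n)$. Since $\bar\lambda^*-\lambda_n\ge\Delta_n$, the coefficient in (1) is at least $8\alpha$ times ours.

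To put the bound in closed form when $\Delta>0$, let
$$\Gamma=\sum_{n>K}\sum_{j=1}^K\frac1{j(\lambda_{K+1-j}-\lambda_n)},\qquad \Psi_t=\Gamma+\sum_{n>K}\frac1{\Delta_n}\ln_+\frac{t\Delta_n}G.$$
Note that $G\le\Gamma\le G\ln(eK)$. Lemma 5 shows that

$$c\min(t\Delta,\Psi_t)\le\Phi_t\le C\Psi_t,\tag{4}$$

which gives (2). We compare the result with [12] in three ways.

- *Gap-dependent bound.* Always $\Psi_t\le G\ln(eKt)$, so the remainder $G\ln^2N$ becomes at most $G\ln(eK)$.
- *Worst case.* Let all gaps be zero, so that $\mathcal E(\lambda)$ contains every network, and let $m_*=\min(K,M)$. Then $J(v)\asymp(Mm_*/v)\ln(eK/m_*)$ for $v<m_*/4$. This gives the known order $\Phi_t\asymp\min\{m_*t,\sqrt{tm_*M\ln(eK/m_*)}\}$.
- *Between the two.* Let $N=2K$ and $t\ge\max(K^2,16)$. Take $K-1$ means equal to $\frac34$, one equal to $\frac12$, and $K$ equal to $\frac12-t^{-1/2}$. Both $G\ln t$ and $\sqrt{KNt}$ are at least $K\sqrt t$. The choice $v=\sqrt{K/t}$ gives $\Phi_t\le C\sqrt{Kt}$.

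### C. Theoretical Results: Lower Bounds

In the lower bounds, sensing is perfect, so rewards are the only observations. Equivalently, the bounds apply to all policies that use only the rewards. Policies may be centralized and randomized, and may know $t$. Some user always bears at least a fraction $1/K$ of $R_t$.

Call a policy *label-invariant* if permuting the means permutes the law of its selections in the same way. Any policy becomes label-invariant after a uniformly random relabeling of the channels. This replaces its regret by the average over labelings.

> **Theorem 2 (Matching Lower Bound).** For all $N>K\ge1$, $\lambda\in[0,1]^N$ and $t\ge1$,
> $$\inf_{\text{policies}}\ \sup_{\nu\in\mathcal E(\lambda)}R_t(\nu)\asymp\Phi_t(\lambda).$$

*Proof.* The upper bound follows from Theorem 1 and the monotonicity of $\Phi_t$. For the lower bound, $\mathcal E(\lambda)$ is closed under permutations, so we may take the policy label-invariant. If $\rho>0$ bounds its regret on $\mathcal E(\lambda)$, Lemma 8 provides $v$ with $vt+J(v)\le C\rho$. ∎

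Consequently, any regret bound that is a nonincreasing function of the gaps $g_n$ is at least $c\Phi_t$, whatever the policy. Policy 1 attains this level without knowing the gaps or the horizon.

> **Theorem 3 (Lower Bound on a Given Network).** Let $\lambda\in[\frac14,\frac34]^N$ with $\Delta>0$, and consider a label-invariant policy.
>
> (i) For every $t$, $\ R_t(\lambda)\ge c\min(t\Delta,\Gamma)$.
>
> (ii) Suppose that $t\Delta\ge\Psi_t$, and that $R_t(\nu)\le A\,\Phi_t(\nu)$ for all $\nu$, where $A\ge1$. Then $R_t(\lambda)\ge c\,\Psi_t/\ln(eA)$.

*Proof.* Apply Lemma 7 with $\theta=(\lambda_K+\lambda_{K+1})/2$, $u_1=\Delta/2$ and $m_0=1$. In the notation of that lemma, $\ln(ea_j)\ge\sum_{i\le a_j}1/i$, so
$$Q\ge\sum_{n>K}\sum_{i=1}^K\frac1i\sum_{j:\,u_j\ge\max(d_n,d_{K+1-i})}\frac1{u_j}\ge\Gamma .$$
This proves (i). For (ii), Lemma 9 gives $\Psi_t/2\le CR_t(\lambda)+\Gamma\ln(CA^2)$, and (i) gives $\Gamma\le CR_t(\lambda)$. ∎

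Part (i) applies even to a policy designed for the exact list of means. For example, let $N=K+1$. Then $\Gamma\asymp\ln(eK)/\Delta$ if the optimal means are equal, and $\Gamma\asymp1/\Delta$ if they are spaced $\Delta$ apart. The suboptimal channel has the same gap in both networks.

## VII. Information Sharing: Discussion

In [1], the SUs exchange rewards once every $K$ slots. Policy 1 can follow any sharing period $P$ by storing rewards, as in the queue method for delayed feedback [16].

First spend $\lceil N/K\rceil$ rounds of $P$ slots collecting a stock of $P$ rewards per channel. At each later sharing instant, simulate $P$ steps of Policy 1, always using the oldest stored reward of each selected channel. Then play the $P$ simulated sets in the next round. Their rewards restore every stock to size $P$.

The simulation reads i.i.d. reward lists, so it has the law of Policy 1. The initial rounds cost at most $P\lceil N/K\rceil\min(K,M)\le3PM$. With the period $P=K$ of [1], we obtain
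$$R_t^{(k)}\le\frac CK\Phi_t(\lambda)+3(N-K),$$
and the asymptotic constant is unchanged.

## VIII. Conclusion

We determined the optimal gap-dependent regret of a symmetric coordinated network at every horizon, up to universal constants. One policy attains it together with the exact asymptotic constant. The universal constants in our proofs are large, and we have not evaluated the policy numerically. Since $\Phi_t$ depends only on gaps, the benefit of small reward variances appears only in the asymptotic statement. Non-symmetric networks are not covered.

## Appendix: Proofs

### A. Upper bound

Put $\bar H(x)=\sum_{n>K}\sqrt{x_n}+\sum_{n\le K}\psi(1-x_n)$.

**Lemma 1.** *Run alone, the regularized learner has $R_t\le6\sum_{s\le t}\mathbb E\bar H(x_s)/\sqrt s$.*

*Proof.* The function $\psi$ increases from $0$ to $1$ on $[0,1]$, and $-\psi''\ge1/(2\psi)$. Hence $h$ is strictly concave, vanishes at $0$ and $1$, and satisfies
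$$h(y)\le\bar h(y):=\min\{\sqrt y,\psi(1-y)\}.$$
Its slopes at $0$ and $1$ are infinite, so $x_s\in(0,1)^N$.

Let $\beta_s=4\sqrt s$ and $D(z,y)=h(y)+h'(y)(z-y)-h(z)\ge0$. Let $O_s$ be the objective maximized by $x_s$. First-order optimality gives $O_s(z)=O_s(x_s)-\beta_s\sum_nD(z_n,x_{s,n})$ on $\mathcal X$. Therefore
$$O_s(z)+\langle z,\hat r_s\rangle\le O_s(x_s)+\langle x_s,\hat r_s\rangle+\sum_nZ_{s,n},$$
where $Z_{s,n}=\sup_{z\in[0,1]}\{\hat r_{s,n}(z-x_{s,n})-\beta_sD(z,x_{s,n})\}$.

Take $z=x_{s+1}$ for $s<t$ and $z=x^*$ for $s=t$, and add the inequalities. Since $H(x^*)=0$,

$$\sum_{s\le t}\langle x^*-x_s,\hat r_s\rangle\le\sum_{s\le t}\Big[(\beta_s-\beta_{s-1})H(x_s)+\sum_nZ_{s,n}\Big].\tag{5}$$

Fix $s$ and $n$, write $y=x_{s,n}$, and drop the indices. For both forms of the estimate, $\mathbb E[\hat r^2\mid\text{past}]\le1/y$.

If $y>1/2$, then $\hat r\ge0$, so only $z\ge y$ matters. There $D(z,y)\ge(z-y)^2/(4\psi(1-y))$, which gives $Z\le\hat r^2\psi(1-y)/\beta$. The conditional mean of $Z$ is thus at most $2\psi(1-y)/\beta\le4\bar h(y)/\beta$.

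If $y\le1/2$, put $d=\sqrt z-\sqrt y$. Then $z-y=d^2+2d\sqrt y$ and $D(z,y)\ge d^2/(2\sqrt y)$. Since $\hat r\le1$ and $\beta\ge4$,
$$Z\le\sup_d\Big\{2\hat rd\sqrt y-\frac{\beta d^2}{4\sqrt y}\Big\}=\frac{4\hat r^2y^{3/2}}\beta .$$
The conditional mean is at most $4\sqrt y/\beta\le8\bar h(y)/\beta$, because $\psi(1-y)\ge1/2$.

Now take expectations in (5), using $\beta_s-\beta_{s-1}\le4/\sqrt s$ and $\sum_n\bar h(x_n)\le\bar H(x)$. ∎

**Lemma 2.** *Run alone, the regularized learner has $R_t\le C\Phi_t$.*

*Proof.* We have $R_t=\sum_s\mathbb E\ell(x_s)$. Writing $R_t=2R_t-R_t$ and applying Lemma 1 gives
$$R_t\le\sum_{s\le t}\phi(s),\qquad \phi(s)=\max_{x\in\mathcal X}\Big\{\frac{12\bar H(x)}{\sqrt s}-\ell(x)\Big\}.$$

For $v>0$, let $\mathcal U_v$ be the set of all $u\in2^{\mathbb Z}$ with $u\,m(u)>v$, and let $\eta$ be its least element. Define
$$L_u=\ln\frac{eua(u)}v,\qquad \tau(v)=\sum_{u\in\mathcal U_v}\Big[\frac{b(u)}{uv}+\frac{L_u}{u^2}\Big].$$
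We claim that

$$\bar H(x)\le11\,(v+\ell(x))\sqrt{\tau(v)}\qquad\text{for all }x\in\mathcal X.\tag{6}$$

Write $\ell=\ell(x)$ and $w_n=|x_n-x_n^*|$. The $w_n$ have the same sum $W$ on the optimal side and on the suboptimal side. By (3), $\sum g_nw_n\le\ell$ on each side. The side attaining $m(\eta/2)$ gives $W\le m(\eta/2)+2\ell/\eta$. Minimality of $\eta$ then yields $\eta W\le2(v+\ell)$.

On either side, put the channels with $g_n\le\eta$ in group $\eta$. For larger $u\in\mathcal U_v$, put those with $u/2<g_n\le u$ in group $u$. If $W_u$ is the sum of $w_n$ over group $u$, then
$$\sum_uuW_u\le\eta W+2\ell\le4(v+\ell).$$

On the suboptimal side, two applications of Cauchy–Schwarz give
$$\sum_{n>K}\sqrt{w_n}\le\sum_u\sqrt{b(u)W_u}\le\sqrt{v\tau(v)}\sqrt{4(v+\ell)}\le2(v+\ell)\sqrt{\tau(v)}.$$

On the optimal side, use $\psi(w)\le(w+y)\sqrt{\ln(e/y)}$, which holds for all $y\in(0,1]$. In group $u$ take $y=(v/(ua(u)))^2$, so that $\ln(e/y)\le2L_u$. Since $v/(ua(u))\le\eta/u$,
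$$\sum_{n\le K}\psi(w_n)\le\sum_u\frac{\sqrt{2L_u}}u\Big(uW_u+\frac{v\eta}u\Big)\le6\sqrt2\,(v+\ell)\sqrt{\tau(v)}.$$
This proves (6).

By (6), $\phi(s)\le v$ whenever $s\ge132^2\tau(v)$. Hence, for every $v_0>0$,
$$R_t\le v_0t+\int_{v_0}^\infty\#\{s\ge1:\phi(s)>v\}\,dv\le v_0t+132^2\int_{v_0}^\infty\tau(v)\,dv .$$
The scale $u$ contributes only while $v<u\,m(u)$. With $a,b,m$ evaluated at $u$, its contribution to the last integral is at most
$$\frac bu\ln\frac{um}{v_0}+\frac mu\ln\frac{e^2a}m\le\frac{2b}u\ln\frac{eua}{v_0}.$$

If $v_0<\min(K,M)/4$, the scale $1/4$ occurs in $J(v_0)$. The terms with $u>1/4$ add at most three times its term, so the integral is at most $8J(v_0)$. Otherwise, $R_t\le t\min(K,M)\le4v_0t$ directly. Taking the infimum over $v_0$ finishes the proof. ∎

**Lemma 3.** *Under Policy 1, the slots of the index learner contribute at most $C\Phi_t$ to $R_t$.*

*Proof.* This learner does not play before slot $N^4$, so assume $t\ge N^4\ge16$.

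Let $\overline W_{n,i}$ be the average of the first $i$ rewards in its list for channel $n$. Call slot $s$ *reliable* if
$$i\,\mathrm{kl}(\overline W_{n,i},\lambda_n)\le f(s)+2\ln(i+1)\quad\text{for all }n\text{ and }i.$$
As $f$ increases, the unreliable slots form an initial segment $\{1,\dots,\omega\}$. Chernoff's inequality and a union bound give $\mathbb E\omega\le\sum_s2Ne^{-f(s)}\le4/N$. These slots therefore cost at most $4$ in expectation.

Put $F_t=f(t)+2\ln t$, so that $1\le F_t\le6\ln t$. In a reliable slot $s\le t$, Pinsker's inequality gives

$$\lambda_n^-\le\lambda_n\le\lambda_n^+,\qquad B_n-\lambda_n^-\le3\sqrt{F_t/T_n}.\tag{7}$$

We bound the cost of the reliable slots in two ways. A certified proposal costs nothing, and the probes cost at most $K\cdot t^{1/4}/N\le t^{1/4}$ in total.

If $\Delta>0$, we can instead pair each selected suboptimal channel $n$ with a distinct skipped optimal channel $i$, as in [6]. Then $\lambda_i\le B_i\le B_n$, so

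$$\Delta_n\le\lambda_i-\lambda_n\le3\sqrt{F_t/T_n}.\tag{8}$$

Thus $T_n\le9F_t/\Delta_n^2$ in such a slot. Summing (8) over the values of $T_n$ bounds the cost of channel $n$ by $1+18F_t/\Delta_n$. The total contribution is therefore at most $C\min(t^{1/4},G\ln t)$, where $G=\infty$ if $\Delta=0$.

It remains to compare this with $\Phi_t$. If $v\ge t^{-3/4}$, then $vt\ge t^{1/4}$. Otherwise, every $u\in\mathcal U$ with $u\ge\max(g_K,t^{-1/2})$ occurs in $J(v)$, with a logarithm of at least $\frac14\ln t$. In that case
$$J(v)\ge\frac{\ln t}8\sum_{n>K}\min(1/g_n,\sqrt t)\ge\frac{\ln t}8\min(G,\sqrt t).$$
Hence $\Phi_t\ge\frac18\min(t^{1/4},G\ln t)$. ∎

**Lemma 4.** *If $\Delta>0$, Policy 1 has $\limsup R_t/\ln t\le\sum_{n>K}\Delta_n/\mathrm{kl}(\lambda_n,\lambda_K)$.*

*Proof.* We keep the notation of Lemma 3.

*Step 1: Rule 3 is eventually unused.* We claim that every reliable probe up to time $t$ selects a channel whose count is at most $144F_t^2/\Delta^2$. If the proposal is not $\mathcal D^*$, this follows from (8).

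Otherwise there are $i\le K<n$ with $\lambda_i^-\le\lambda_n^+$ and $B_n\le B_i$. We may assume $T_i\ge1$. By (7),
$$T_n^{-1/2}=B_n-\lambda_n^+\le B_i-\lambda_i^-\le3\sqrt{F_t/T_i}.$$
The claim follows from
$$\Delta\le(\lambda_i-\lambda_i^-)+(\lambda_n^+-\lambda_n)\le3\sqrt{F_t/T_i}+3\sqrt{F_t/T_n}\le12F_t/\sqrt{T_i}.$$

Thus $V\le\omega^{1/4}/N+N(1+144F_t^2/\Delta^2)$ at time $t$. Beyond a deterministic time $t_0$, Rule 3 therefore requires $\omega^{1/4}>t^{1/4}/2$. So it is never used after $\max(t_0,16\omega)$.

By (8), the index learner plays $\mathcal D^*$ in all but $t_0+16\omega+O(\ln t)$ of the first $t$ slots, where the last term is deterministic. The cumulated loss divided by $\ln t$ is thus dominated by an integrable variable. By the reverse Fatou lemma, it suffices to prove the bound almost surely. Fix a path on which $\omega<\infty$ and all reward lists obey the law of large numbers.

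*Step 2: suboptimal channels.* Let $n>K$ with $T_n\to\infty$, and let $q\in(\lambda_n,1)$. By the definition of the interval,

$$\lambda_n^+\ge q\text{ at time }t\quad\Longrightarrow\quad T_n\le(1+o(1))\frac{\ln t}{\mathrm{kl}(\lambda_n,q)}.\tag{9}$$

If $n$ is selected in a late slot, then $B_n\ge\lambda_K$, so $\lambda_n^+\ge\lambda_K-o(1)$. Letting $q\uparrow\lambda_K$ gives $\limsup T_n/\ln t\le1/\mathrm{kl}(\lambda_n,\lambda_K)$. This bound also holds if $T_n$ stays bounded.

*Step 3: a channel $i$ with $\lambda_i>\lambda_K$ is skipped finitely often.* Choose $\lambda_K<q<q'<\lambda_i$. For large $t$, there is a slot $s\in[t/2,t]$ in which $\mathcal D^*$ is played and $T_K\ge s/2$.

In that slot, (7) gives $\lambda_n^+\le B_K<q$ for every $n>K$. Hence $T_n\,\mathrm{kl}(\overline W_n,q)>\ln s$. This forces $T_n\to\infty$, and then $T_n\ge(1-o(1))\ln t/\mathrm{kl}(\lambda_n,q)$ at time $t$.

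If $i$ were skipped at a large time $t$, some $n>K$ would have $B_n\ge\lambda_i$, and so $\lambda_n^+\ge q'$. This contradicts (9) for $q'$.

Steps 2 and 3, together with (3) for $\theta=\lambda_K$, prove the lemma. ∎

**Lemma 5.** *Let $\Delta>0$ and*
$$\tilde J(v)=\sum_{u\in\mathcal U,\ u\ge g_K}\frac{b(u)}u\Big[\ln(ea(u))+\ln_+\frac uv\Big].$$
*Then $\tilde J(v)\asymp\Gamma+\sum_{n>K}\Delta_n^{-1}\ln_+(\Delta_n/v)$, and (4) holds.*

*Proof.* We have $\ln(ea)\asymp\sum_{j\le a}1/j$, and $a(u)\ge j$ exactly when $g_{K+1-j}\le u$. Also $\max(g_i,g_n)\asymp\lambda_i-\lambda_n$ for $i\le K<n$. Exchanging the sums shows that the first part of $\tilde J$ is of order $\Gamma$.

For the second part, summing over $u\in\mathcal U$ gives
$$\sum_{u\ge g_n}\frac1u\Big(1+\ln_+\frac uv\Big)\asymp\frac1{\Delta_n}\Big(1+\ln_+\frac{\Delta_n}v\Big).$$
Since $G\le\Gamma$, the first claim follows.

We have $J(v)\le\tilde J(v)$, with equality when $v<g_K$. Taking $v=G/t$ gives $\Phi_t\le C\Psi_t$.

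For the lower bound, $v\ge g_K$ implies $vt\ge t\Delta/4$. If $v<g_K$, the inequality $\ln_+(t\Delta_n/G)\le\ln_+(\Delta_n/v)+vt/G$ gives $\Psi_t\le vt+CJ(v)$. ∎

### B. Lower bounds

From here on, $T_n(t)$ is the total number of selections of channel $n$ in the first $t$ slots. The first lemma records two standard changes of measure.

**Lemma 6.** *Let $\mathbb P,\mathbb P'$ correspond to mean vectors in $[\frac18,\frac78]^N$ that differ by at most $2u$ in each coordinate.*

*(a) Suppose that an event $E$ depends on the lists of the modified channels only through $s$ fixed entries in total. Let $\Lambda=d\mathbb P/d\mathbb P'$ on these entries. For $z\ge1$,*
$$\mathbb E'\Lambda^{z+1}\le e^{100z^2su^2},\qquad \mathbb P'(E)\ge\mathbb P(E)^{1+1/z}e^{-100zsu^2}.$$

*(b) If only channel $n$ is modified, then*
$$\mathbb ET_n(t)\ge\min\Big\{\frac t2,\ \frac1{74u^2}\ln\frac t{4\,\mathbb E'[t-T_n(t)]}\Big\}.$$

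*Proof.* Under $\mathbb P$, the log-likelihood ratio of one entry has mean at most $37u^2$, since $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$. Its range has length at most $19u$. Hoeffding's lemma gives the bound on $\mathbb E'\Lambda^{z+1}=\mathbb E\Lambda^z$. Hölder's inequality applied to $\mathbb P(E)=\mathbb E'[\Lambda\mathbf 1_E]$ completes (a).

For (b), put $p=\mathbb ET_n(t)/t$ and $q=\mathbb E'T_n(t)/t$. The chain rule and data processing [17, Eq. (6)] give
$$37u^2\,\mathbb ET_n(t)\ge\mathrm{kl}(p,q)\ge(1-p)\ln\frac1{1-q}-\ln2 .$$
Either $p>1/2$, or this yields the second term of the minimum. ∎

**Lemma 7 (Search cost).** *Let $\nu\in[\frac14,\frac34]^N$ have exactly $K$ means above $\theta$. Let $u_1>0$ and $u_j=2^{j-1}u_1$, and suppose that $d_n=|\nu_n-\theta|>u_1/2$ for all $n$. Let $a_j$ and $b_j$ count the optimal and the suboptimal channels with $d_n\le u_j$. For $1\le m_0\le\min(a_1,b_1)$, put*
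$$L_j=\ln\frac{ea_j}{m_0},\qquad Q=\sum_{j\ge1}\frac{b_jL_j}{u_j}.$$
*Then every label-invariant policy has $R_t(\nu)\ge c_0\min(tu_1m_0,Q)$, with $c_0>0$ universal.*

*Proof.* *Step 1: reductions.* It suffices to prove $R_t\ge cQ$ for $t\ge t_*:=4Q/(u_1m_0)$. Indeed, for smaller $t$ we can restart the policy $\lceil t_*/t\rceil$ times, which gives $(2t_*/t)R_t\ge cQ$. So assume $t\ge t_*$.

Among the channels with $d_n>u_j/2$, let $Y_j$ count the skips of optimal channels and the selections of suboptimal channels up to time $t$. By (3), $\sum_ju_j\mathbb EY_j\le4R_t$.

Call $j$ *critical* if $j=1$ or $b_jL_j\ge\frac32b_{j-1}L_{j-1}$. Each noncritical term of $Q$ is at most $\frac34$ of the preceding term. The critical terms therefore sum to at least $Q/4$. It is enough to show, for each critical $j$, that

$$R_t\ge cQ\qquad\text{or}\qquad\mathbb EY_j\ge c\,b_jL_j/u_j^2.\tag{10}$$

Fix a critical $j$ and write $u,a,b,L,Y$ without the index. With $b_0=0$, one of the following holds:

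- (A) $b_{j-1}\le\frac56b$;
- (B) $j\ge2$ and $L_{j-1}\le\frac45L$.

In both cases some $d_n$ lies in $(u/2,u]$, so $u\le1$. Put
$$\sigma=\Big\lceil\frac L{80000\,u^2}\Big\rceil,\qquad D=e^{L/20}.$$
Since $\sigma\le2L/u^2$ and $t\ge t_*$, we have $t\ge2\sigma b/m_0\ge2\sigma$. Let $s_n\le\infty$ be the slot of the $\sigma$-th selection of channel $n$.

*Step 2: neglecting one suboptimal channel forces the neglect of many optimal ones.* Let $I$ be a set of optimal channels with $d_i\le u$ and $|I|\ge D/6$. Let $n$ be suboptimal with $d_n\le u$, and let $\tau\ge2\sigma$. We claim that

$$\mathbb P(s_n\le\tau)\le\frac1{128}\quad\Longrightarrow\quad\sum_{i\in I}\mathbb E[\tau-T_i(\tau)]\ge\frac{\tau|I|}{8D}.\tag{11}$$

Let $\mathbb P_i$ be the law obtained by replacing $\nu_i$ with $\nu_n$. Let $\Lambda_i=d\mathbb P_i/d\mathbb P$ on the first $\sigma-1$ rewards of channel $i$. Under $\mathbb P$, the $\Lambda_i$ are independent with mean $1$, and $\mathbb E\Lambda_i^2\le D$ by Lemma 6(a).

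Under $\mathbb P_i$, channels $i$ and $n$ are exchangeable. The selections up to and including slot $s_i$ use only the first $\sigma-1$ rewards of $i$. Hence
$$\mathbb P_i(s_i\le\tau)\le2\,\mathbb P_i\big(s_n\le\min(\tau,s_i)\big)\le2\,\mathbb E\big[\Lambda_i\mathbf 1_{\{s_n\le\tau\}}\big].$$

The average of the $\Lambda_i$ over $I$ has second moment at most $1+D/|I|\le7$. By Cauchy–Schwarz, the average of $\mathbb P_i(s_i\le\tau)$ is at most $2\sqrt{7/128}<1/2$.

Lemma 6(a) with $z=1$ gives $\mathbb P(s_i>\tau)\ge\mathbb P_i(s_i>\tau)^2/D$. By Jensen's inequality, $\sum_{i\in I}\mathbb P(s_i>\tau)\ge|I|/(4D)$. On $\{s_i>\tau\}$, channel $i$ is skipped at least $\tau/2$ times. This proves (11).

*Step 3: case (A).* Let $I$ consist of all $a$ optimal channels with $d_i\le u$, so that $|I|=m_0e^{L-1}\ge m_0D/e$. At least $b/6$ suboptimal channels have $d_n\in(u/2,u]$.

If one of them has $\mathbb P(s_n\le t)\le1/128$, then (11) with $\tau=t$ gives $R_t\ge tu_1m_0/(16e)\ge cQ$. Otherwise $\mathbb EY\ge(b/6)\sigma/128$. In both cases (10) holds.

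*Step 4: case (B).* Put $a^-=a_{j-1}$, so that $a/a^-\ge e^{L/5}$. Let $I$ be the set of optimal channels with $d_i\in(u/2,u]$. As $L\ge1$,
$$|I|=a-a^-\ge a^-e^{L/5}/6 .$$
We show that $\mathbb EY\ge cb\sigma$. We may assume that $\mathbb EY\le b\sigma/256$.

Suppose first that $b\ge512a^-$. Take $\tau=\sigma\lfloor b/(256a^-)\rfloor$, which lies in $[2\sigma,t]$. Up to time $\tau$, the selections of suboptimal channels are as numerous as the skips of optimal ones. So there are at most $a^-\tau+Y$ of them.

One of the $b$ suboptimal channels with $d_n\le u$ therefore has $\mathbb ET_n(\tau)\le\sigma/128$. Markov's inequality and (11) give
$$\mathbb EY\ge\frac{\tau|I|}{8D}\ge\frac{\tau a^-}{48}\ge cb\sigma .$$

Suppose now that $b<512a^-$. Call *low* the $a^-$ optimal channels with $d_n\le u/2$ and the $b$ suboptimal channels with $d_n\le u$. In any slot, the number of skipped low channels is at least $b$ minus the number of other optimal channels skipped. Over the first $\sigma$ slots, low channels are thus skipped at least $b\sigma/2$ times in expectation.

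So some low channel $n$ is skipped in an expected fraction at least $q=b/(1026a^-)$ of these slots. Note that $q\ge ce^{-L}$, since $b/a^-\ge m_0/a$.

For $i\in I$, exchange the means of $i$ and $n$. The selection in a slot $s\le\sigma$ depends on at most $2(\sigma-1)$ modified rewards. Label invariance and Lemma 6(a) with $z=20$ give
$$\mathbb P(i\notin\mathcal A_s)\ge\mathbb P(n\notin\mathcal A_s)^{21/20}e^{-L/20}.$$
Summing over $s\le\sigma$ and $i\in I$, and using Jensen's inequality,
$$\mathbb EY\ge|I|\,\sigma q^{21/20}e^{-L/20}\ge c\,b\sigma\,e^{L/5-L/10}\ge cb\sigma .$$
This proves (10) in all cases. ∎

**Lemma 8.** *There is a universal constant $A_0$ with the following property. If a label-invariant policy has $R_t\le\rho$ on $\mathcal E(\lambda)$, with $\rho>0$, then $J(v)\le C\rho$ for $v=A_0\rho/t$.*

*Proof.* Let $u_1<\dots<u_p=1/4$ be the scales occurring in $J(v)$. If there are none, then $J(v)=0$. Otherwise $u_j=2^{j-1}u_1$. Write $a_j=a(u_j)$, $b_j=b(u_j)$, $a_0=b_0=0$ and $m_1=m(u_1)$.

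A network belongs to $\mathcal E(\lambda)$ if it satisfies the following condition.

$(\ast)$ All its gaps are at least $u_1$. For each $j<p$, at most $a_j$ optimal channels and at most $b_j$ suboptimal channels have a gap below $u_{j+1}$.

Indeed, suppose that its $i$-th smallest optimal gap lies in $[u_j,u_{j+1})$ with $j<p$. Then $i\le a_j$, so the corresponding $g_n(\lambda)$ is at most $u_j$. The suboptimal side is identical, and gaps of at least $1/4$ need no check.

*Step 1.* For each $j$, place $a_j-a_{j-1}$ channels at $\frac12+u_j$ and $b_j-b_{j-1}$ channels at $\frac12-u_j$. This network satisfies $(\ast)$. Apply Lemma 7 with $\theta=\frac12$ and $m_0=m_1$, and take $A_0\ge1/c_0$. Since $tu_1m_1>vt=A_0\rho$, the minimum in that lemma must be $Q$. Hence

$$\sum_{j\le p}\frac{b_j}{u_j}\ln\frac{ea_j}{m_1}\le Q\le\frac\rho{c_0}\le vt.\tag{12}$$

Put $L'_j=\ln(eu_jm_1/v)\ge1+(j-1)\ln2$. By (12), $m_1/u_j\le b_1/u_1\le vt$. Therefore $L_j'\le\ln(etu_j^2)\le tu_j^2$.

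*Step 2.* Form a network $\nu^{(1)}$ by keeping the suboptimal channels of Step 1 and rearranging the optimal ones:

- one channel, the *pivot*, is placed at $\frac12$;
- for each $j\le p$, $\ k_j=\lceil m_1/(j(j+1))\rceil-1$ channels are placed at $\frac12+u_j$;
- the rest are placed at $\frac34$.

This is possible because $1+\sum_jk_j\le m_1\le a_1$. Form $\nu^{(2)}$ from $\nu^{(1)}$ by moving one channel from $\frac12-u_1$ to $\frac14$. Both networks satisfy $(\ast)$.

Let $n$ be a channel at $\frac12-u_j$, taken in $\nu^{(1)}$ if $j=1$ and in $\nu^{(2)}$ if $j\ge2$. Raise its mean to $\frac12+u_j$. Then $n$ replaces the pivot among the optimal channels. The pivot becomes suboptimal, with a gap of at least $u_1$, and fills the place vacated at $\frac12-u_1$. So $(\ast)$ still holds.

In the raised network, at least $k_j+1$ optimal channels have mean $\frac12+u_j$. They are skipped equally often in expectation, and each skip costs $u_j$ in (3) with $\theta=\frac12$. Thus $\mathbb E'[t-T_n(t)]\le\rho\,j(j+1)/(u_jm_1)$, and
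$$\frac t{4\,\mathbb E'[t-T_n(t)]}\ge\frac{A_0e^{L_j'-1}}{4j(j+1)}\ge e^{L_j'/2}.$$
The last inequality holds for a large enough universal $A_0$, because $e^{L_j'/2}\ge2^{(j-1)/2}$.

Lemma 6(b) and $L_j'\le tu_j^2$ now give $\mathbb ET_n(t)\ge L_j'/(148u_j^2)$ in the network before raising. Adding the regrets of $\nu^{(1)}$ and $\nu^{(2)}$, we get
$$\sum_j(b_j-b_{j-1})\frac{L_j'}{u_j}\le296\rho .$$
Since $\sum_{i\ge j}L_i'/u_i\le4L_j'/u_j$, it follows that $\sum_jb_jL_j'/u_j\le C\rho$.

Finally, $\ln(eu_ja_j/v)\le\ln(ea_j/m_1)+L_j'$. Together with (12), this gives $J(v)\le C\rho$. ∎

**Lemma 9.** *Under the hypotheses of Theorem 3(ii), $\ \Psi_t/2\le CR_t(\lambda)+\Gamma\ln(CA^2)$.*

*Proof.* Fix $n>K$, and obtain $\lambda'$ by raising $\lambda_n$ to $\lambda_K+\Delta_n/4\le7/8$. Channel $n$ becomes optimal, and we may take channel $K$ to be the one it displaces. Let $a',b'$ be the counts of $\lambda'$.

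Put $Z=\sqrt{t\Delta\Psi_t}\ge\Psi_t$ and $v=Z/t\ge G/t$. We first show that $\Phi_t(\lambda')\le CZ$, by bounding the sum $J(v)$ of $\lambda'$.

For $u\ge g_K$, we have $b'(u)\le b(u)+1\le2b(u)$ and $a'(u)\le a(2u)$. The term at scale $u$ is thus at most four times the term of $\tilde J(v)$ at scale $\min(2u,1/4)$. By Lemma 5, these scales contribute at most $8\tilde J(G/t)\le C\Psi_t$.

For $u<g_K$, we have $b'(u)\le1$ and $a'(u)\le a(2\Delta)$. Only scales $u>v$ occur, so they contribute at most
$$\frac Cv\ln\big(e\,a(2\Delta)\big)\le\frac{C\Delta\Gamma}v\le CZ .$$
The first inequality uses the terms of $\Gamma$ for channel $K+1$ with $j\le a(2\Delta)$. This proves $\Phi_t(\lambda')\le CZ$.

Under $\lambda'$, each skip of $n$ costs $\Delta_n/4$ in (3) with $\theta=\lambda_K$. Hence $\mathbb E'[t-T_n(t)]\le CAZ/\Delta_n$. Apply Lemma 6(b) with $u=\Delta_n$, and use $t\Delta_n/Z\ge\sqrt{t\Delta_n/\Psi_t}$. This gives
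$$\mathbb ET_n(t)\ge\frac1{148\Delta_n^2}\ln\frac{t\Delta_n}{CA^2\Psi_t}.$$
The minimum with $t/2$ can be dropped because $\Psi_t\ge1/\Delta_n$, so the right side is at most $t/148$.

Multiply by $\Delta_n$ and sum over $n>K$. Since $t\Delta_n\ge\Psi_t\ge G$,
$$148R_t(\lambda)\ge\Psi_t-\Gamma-G\ln\frac{\Psi_t}G-G\ln(CA^2).$$
The lemma follows from $G\ln(\Psi_t/G)\le\Psi_t/2$ and $G\le\Gamma$. ∎
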